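# Queue-Blind Congestion Control and Routing: A Logarithmic Backlog Law for Strictly Feasible Poisson Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The interior-point controller of Liu, Shroff, Xia and Sherali has two unusual properties. In every time slot it offers each queue at least $\epsilon$ more service than input, and it never measures a queue length. We ask how much backlog these properties alone permit when arrivals and transmission opportunities are Poisson and the network starts empty. For a session with $n$ queues and source rate at most $\lambda$, we obtain three results: i) the mean total backlog is $O((\lambda/\epsilon)\log(n+1)+n)$ at all times, for any topology, capacities, routing loops and route changes; ii) the logarithm is necessary, and route changes can raise the backlog to nearly twice the exact worst case for constant rates; and iii) a controller that keeps the same margins but reacts to the queues can hold a time-average backlog of order $nC/\epsilon$ on links of capacity $C\ge2\lambda$, when $n\ge3$ and $n\epsilon\le\lambda/2$. We also bound the backlog at the barrier solution itself. For logarithmic utility, that bound is sharp as the barrier parameter grows.

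## 1 Introduction

Joint congestion control and routing algorithms are usually driven by queue lengths, following the back-pressure principle [2, 3]. The second-order method of Liu, Shroff, Xia and Sherali [1] works differently. It executes the iterates of an interior-point method as the rates of successive time slots. A projection keeps every flow-balance inequality slack by at least $\epsilon$, and the prices are updated from these slacks, which depend only on the offered rates. Queuing stability is then derived from a quadratic Lyapunov function. The resulting bound is a multiple of $1/\epsilon$ that grows with the numbers of nodes and links and with the link capacities.

In the deterministic model of [1], the size of $\epsilon$ does not matter for stability: a queue whose input never exceeds its offered service never grows beyond one slot's service capacity. The margin matters once transmissions are random, and then there is reason for concern. An interior point gives every session a positive rate on every link, so packets circulate in loops. The rates also change from slot to slot, and each change can strand packets at nodes that are no longer in use. This raises the question: *how much backlog can a strictly feasible sequence of rates create, if it is chosen without looking at the queues?*

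The standard tools do not answer it. Product-form formulas require constant rates, and we will see that the worst constant rates are not the worst case. A drift inequality that uses only the current queues and margins applies equally to controllers that observe the queues, and for those controllers the drift bound turns out to have the right order.

In this paper, we determine the worst case up to a universal constant factor and an additive constant per node. All results concern the Poisson packet model of Section 3. We write $H_n=\sum_{k=1}^n1/k$.

- We prove that every queue-blind schedule with margin $\epsilon$, started empty, has mean backlog at most $(48H_n+36)\lambda/\epsilon+17n$ at every time. The schedule need not converge or vary slowly. The result extends to unequal margins, even when the nodes with the smallest margins keep changing.

- We show that the exact worst case for constant rates is $H_n\lambda/\epsilon$. For large $n$ and small $\epsilon$, switching among disjoint paths reaches nearly twice this value at a chosen time. With feedback from the queues, the backlog can be linear in both the number of nodes and the link capacity.

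- We analyze the barrier solution that the method of [1] is designed to find. For logarithmic utility, barrier parameter $\mu$ and $L$ links, a session's $k$-th largest stationary mean queue is at most $(\mu+L+1)/k$. On a suitable line network it is at least $(\mu+1)/k$.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 treats time-varying rates, Section 5 treats constant rates and the barrier solution, and Section 6 concludes.

## 2 Related Work

In the deterministic setting, Yu and Neely [4] obtained a vanishing utility gap with bounded queues, and Wang and Shroff [5] added a linear convergence rate. These results do not cover random transmissions. For stochastic networks, quadratic drift analysis [3] gives backlog bounds of order $1/\epsilon$, with constants that grow at least linearly in the network size and depend on the transmission rates. Stolyar [6] studied how back-pressure queues scale with the length of a tandem. Liang, Tang and Xu [7] recently bounded peak backlogs under nonstationary, adaptive arrivals. Their logarithmic scaling concerns the time horizon.

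The closest earlier results that we know are Massey's transient bounds for Jackson networks [8, 9]. The basic one compares the network with independent M/M/1 queues, each fed at its full offered input rate. It gives at least $n\lambda/\epsilon$ on a line with source rate $\lambda$ and margins $\epsilon$, and it deteriorates when circulations are added. Comparison with product geometric laws, a standard device for zero-range processes [10], removes the dependence on circulations but still gives $n\lambda/\epsilon$. We are not aware of an earlier bound that is sublinear in $n$ under arbitrary changes of rates.

Several of our ingredients are classical. The common-clock coupling is the basic coupling of attractive particle systems [10]. Monotonicity of a likelihood ratio under a monotone time reversal appears, for example, in Diaconis and Fill [11]. The level-set argument in Section 5 is in the spirit of Talenti's comparison method [12]. Our switching example uses the connection between tandem queues and random matrices due to Glynn and Whitt [13] and Baryshnikov [14], together with a limit theorem of Gorin and Shkolnikov [15]. The main new step is a recursion over auxiliary networks, which trades source traffic for traffic spread over all nodes.

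## 3 Network Model and Problem Formulation

We write $\mathbf e_i$ for the $i$-th unit vector, $|\mathbf q|=\sum_iq_i$, and $(z)^+=\max\{z,0\}$. Vectors are ordered coordinatewise.

**Network model:** The network is a directed graph with $L$ links. Link $l$ goes from $\mathrm{Tx}(l)$ to $\mathrm{Rx}(l)$ and has capacity $C_l$. The sets $\mathcal O(i)$ and $\mathcal I(i)$ contain the links leaving and entering node $i$. We fix one session, with source $\mathrm{Src}$ and destination $\mathrm{Dst}$. It has a queue at each node other than $\mathrm{Dst}$. These $n$ nodes form the set $\mathcal V$.

**Congestion control and routing:** A *schedule* specifies a source rate $s(t)\in[0,\lambda]$ and offered link rates $x_l(t)\ge0$. The rates are piecewise constant, with finitely many changes in bounded time. Let $s_i(t)=s(t)$ if $i=\mathrm{Src}$, and $s_i(t)=0$ otherwise. The *margin* of node $i\in\mathcal V$ is
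$$
\sigma_i(t)=\sum_{l\in\mathcal O(i)}x_l(t)-\sum_{l\in\mathcal I(i)}x_l(t)-s_i(t).
$$
In the notation of [1], the margins are the entries of $-\mathbf M\mathbf y_{[t]}$.

A schedule has *profile* $0<\epsilon_1\le\dots\le\epsilon_n$ if, at every time and for every $k$, its $k$-th smallest margin is at least $\epsilon_k$. We define
$$
\Gamma_k=\epsilon_1+\dots+\epsilon_k,\qquad R=\sum_{k=1}^n\frac{\lambda}{\Gamma_k}.
$$
If all $\epsilon_k$ equal $\epsilon$, then $R=H_n\lambda/\epsilon$.

**Packet dynamics:** Packets arrive at the source as a Poisson process of rate $s(t)$. Each link has an independent Poisson clock of rate $x_l(t)$. When the clock ticks, one packet crosses the link if the queue at $\mathrm{Tx}(l)$ is nonempty, and nothing happens otherwise. Packets leave the network at $\mathrm{Dst}$. The queues $q_i(t)$ start empty, and the total backlog is $Q(t)=|\mathbf q(t)|$.

This model arises when link $l$ has Poisson transmission opportunities of rate $C_l$ and gives each one to the session with probability $x_l(t)/C_l$. Given the rates, different sessions do not interact, so their backlog bounds can be added.

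**Problem formulation:** A schedule is *queue-blind* if it is deterministic or, more generally, independent of the randomness that drives the arrivals and clocks. By conditioning, we may treat it as deterministic. Our goal is to find the largest possible $\mathbb EQ(t)$ over all networks, all times, and all queue-blind schedules with a given profile.

## 4 A Logarithmic Backlog Law for Queue-Blind Schedules

Section 4.1 states the results, and Section 4.2 explains the idea behind the upper bound. Section 4.3 proves that bound, and Section 4.4 discusses what it means.

### 4.1 Main Theoretical Results

**Theorem 1** (Backlog bound)**.** *For every network and every queue-blind schedule with profile $\epsilon_1,\dots,\epsilon_n$,*
$$
\sup_{t\ge0}\mathbb EQ(t)\le48R+36\frac{\lambda}{\epsilon_1}+17n\le84R+17n.
$$

**Remark 1.** Algorithm 1 of [1] computes each iterate from the previous one alone, so it is queue-blind. Its projection enforces margins of at least $\epsilon$ and a cap on the source rates, which serves as $\lambda$. Suppose that the initial point also lies in the projection set. Then, in the Poisson model, every session has mean backlog at most $(48H_n+36)\lambda/\epsilon+17n$. This holds for every step size, whether or not the iterates converge.

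The next result identifies $R$ as the exact worst case for constant rates.

**Proposition 2** (Constant rates)**.** *For a constant schedule with profile $\epsilon_1,\dots,\epsilon_n$, the $k$-th largest stationary mean queue length is at most $\lambda/\Gamma_k$, and $\mathbb EQ(t)\le R$ for all $t$. The line network with source rate $\lambda$ and link rates $\lambda+\Gamma_1,\dots,\lambda+\Gamma_n$ has $\mathbb EQ(t)\to R$.*

If $\Gamma_n\le\lambda$, then $R\ge n$, and the answer to our problem lies between $R$ and $101R$. One might expect the bound $R$ to survive route changes. It does not.

**Theorem 3** (Route switching)**.** *Let $\eta>0$, and let $n$ be sufficiently large. There is an acyclic network with $n$ queues such that, for every sufficiently small $\epsilon>0$, some queue-blind schedule satisfies*
$$
\sup_{t\ge0}\mathbb EQ(t)\ge(2-\eta)H_n/\epsilon .
$$
*This schedule has source rate $1$, has all margins equal to $\epsilon$, and changes only at integer times.*

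Finally, call a controller *queue-aware* if it may revise its rates, within the capacities, whenever a queue changes.

**Theorem 4** (Queue feedback)**.** *Every queue-aware controller whose margins are always at least $\epsilon$ satisfies*
$$
\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EQ(t)\,dt\le\frac1\epsilon\sum_lC_l .
$$
*Conversely, let $n\ge3$, $n\epsilon\le\lambda/2$ and $C\ge2\lambda$. On some network with $n$ queues and $3n-2$ links of capacity $C$, a queue-aware controller with source rate $\lambda$ and all margins equal to $\epsilon$ satisfies*
$$
\liminf_{T\to\infty}\frac1T\int_0^T\mathbb EQ(t)\,dt\ge\frac{(n-1)C}{2\epsilon}.
$$

Proposition 2 is proved in Section 5. Theorems 3 and 4 are proved in Appendices C and D.

### 4.2 The Rationale behind the Analysis

Suppose for illustration that all margins equal $\epsilon$. We count the packets stored above height $m$ in the queues. The aim is to show that lowering the height from $2m$ to $m$ adds only $O(\lambda/\epsilon)$ to the worst-case count.

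*Step 1) Thinning the source.* If a fraction $\theta$ of the source traffic is removed, the tail of every queue decays by a factor $1-\theta$ per unit of height. This remains true when a part of each node's margin is filled with new arrivals.

*Step 2) Absorbing the difference.* We run the original and the thinned network on the same clocks. The original gains excess packets at rate at most $\theta\lambda$. Each new arrival to the thinned network cancels an excess packet if its node holds one. Hence only $O(\theta\lambda/\epsilon)$ nodes can hold an excess on average. For $\theta$ of order $1/m$, these nodes store $O(\lambda/\epsilon)$ packets below height $2m$.

*Step 3) Repeating the comparison.* The thinned network also has packets above height $m$. Bounding them node by node would bring back a factor $n$, so we compare this network with a more heavily thinned one, and so on. Each round has less margin available, but the tail decay from Step 1 more than compensates.

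### 4.3 Proof of the Backlog Bound

Fix a queue-blind schedule. For $\theta\in[0,1]$ and $\alpha\ge0$, let $\mathbf q^{\theta,\alpha}$ be the initially empty network with the same link rates and with Poisson arrivals of rate
$$
a_i(t)=(1-\theta)s_i(t)+\alpha\sigma_i(t)
$$
at each node $i$. Here $\sigma_i$ always denotes the margin of the original schedule. For integers $m\ge0$, define
$$
Y^{\theta,\alpha}(m)=\sup_{t\ge0}\sum_{i\in\mathcal V}\mathbb E\big(q_i^{\theta,\alpha}(t)-m\big)^+ .
$$
We write $Y=Y^{0,0}$, so the quantity to be bounded is $Y(0)$.

**Lemma 5.** *Let $0<\rho<1$, and suppose that $a_i(t)\le\rho\,(s_i(t)+\sigma_i(t))$ for all $i$ and $t$. Then, for all integers $m,h\ge0$,*
$$
Y^{\theta,\alpha}(m+h)\le\rho^h\,Y^{\theta,\alpha}(m),\qquad Y^{\theta,\alpha}(m)\le\frac{n\rho^{m+1}}{1-\rho}.
$$

Let $\Gamma(\cdot)$ be the piecewise linear function on $[0,n]$ with $\Gamma(0)=0$ and $\Gamma(k)=\Gamma_k$. It is increasing and convex. Put $\kappa(y)=\max\{z\in[0,n]:\Gamma(z)\le y\}$. Then $\kappa$ is concave, $\kappa(0)=0$, and
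$$
\kappa(by)\le b\,\kappa(y)\ \ (b\ge1),\qquad \kappa(y)\le y/\epsilon_1,\qquad \kappa(y)\le1+\#\{k\ge1:\Gamma_k\le y\}. \tag{1}
$$

**Lemma 6.** *If $\theta\le\theta'$ and $\alpha<\alpha'$, then, for all integers $m\ge1$ and $m'\ge0$,*
$$
Y^{\theta,\alpha}(m')\le Y^{\theta,\alpha}(m)+m\,\kappa\!\left(\lambda\,\frac{\theta'-\theta}{\alpha'-\alpha}\right)+Y^{\theta',\alpha'}(m').
$$

These lemmas are proved in Appendices A and B.

*Proof of Theorem 1.* Let $c(m)=m\,\kappa(8\lambda/m)$. By (1), $c(m)\le8\lambda/\epsilon_1$. We first show that, for $m=16\cdot2^J$ with an integer $J\ge0$,
$$
Y(m)\le Y(2m)+3c(m)+6^{-J}n/32. \tag{2}
$$

For $r=0,\dots,J$, set
$$
m_r=2^{-r}m,\qquad\theta_r=4/m_r,\qquad\alpha_r=\tfrac34\big(1-3^{-r-1}\big),\qquad X_r=Y^{\theta_r,\alpha_r}(m_r).
$$
Since $\alpha_r\le3/4\le1-\theta_r$, Lemma 5 applies to the $r$-th network with $\rho=1-\theta_r$. In particular, every $X_r$ is finite, and
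$$
X_J\le3n(3/4)^{16}\le n/32 .
$$
For $r<J$ we have $(1-\theta_r)^{m_r/2}\le e^{-2}<1/7$, so the same lemma gives
$$
7X_r\le Y^{\theta_r,\alpha_r}(m_{r+1}). \tag{3}
$$
Next, $\theta_{r+1}-\theta_r=4\cdot2^r/m$ and $\alpha_{r+1}-\alpha_r=3^{-r}/6$. Lemma 6 and (1) therefore give
$$
Y^{\theta_r,\alpha_r}(m_{r+1})\le X_r+m_r\,\kappa\!\left(3\cdot6^r\cdot\frac{8\lambda}{m}\right)+X_{r+1}\le X_r+3^{r+1}c(m)+X_{r+1}. \tag{4}
$$
Combining (3) and (4) yields $6X_r\le3^{r+1}c(m)+X_{r+1}$. By iteration,
$$
X_0\le c(m)\sum_{r=0}^{J-1}2^{-r-1}+6^{-J}X_J\le c(m)+6^{-J}n/32 .
$$
Now apply Lemma 6 to the pairs $(0,0)$ and $(\theta_0,\alpha_0)=(4/m,1/2)$, at heights $2m$ and $m$. It gives $Y(m)\le Y(2m)+2c(m)+X_0$, which proves (2).

It remains to sum (2) over the relevant heights. Let $m_*$ be the smallest number of the form $16\cdot2^J$ with $m_*\ge2\lambda/\epsilon_1$. Lemma 5 applies to the original network with $\rho=\lambda/(\lambda+\epsilon_1)$. Thus $Y$ is finite, and
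$$
Y(2m_*)\le(1+\epsilon_1/\lambda)^{-m_*}\,Y(m_*)\le Y(m_*)/3 .
$$
Together with (2), this gives $2Y(2m_*)\le3c(m_*)+n/32$. Hence
$$
Y(2m_*)\le12\lambda/\epsilon_1+n/64. \tag{5}
$$

In the following sums, $m$ ranges over $16,32,\dots,m_*$. If $m_*>16$, then $m_*<4\lambda/\epsilon_1$, and the last inequality in (1) gives
$$
\sum_mc(m)\le\sum_mm+\sum_{k=1}^n\ \sum_{m\le8\lambda/\Gamma_k}m\le\frac{8\lambda}{\epsilon_1}+16R. \tag{6}
$$
If $m_*=16$, the final bound in (6) still holds, because $c(16)\le8\lambda/\epsilon_1$. Finally, $Y(0)\le16n+Y(16)$. Summing (2) and using (5) and (6), we obtain
$$
Y(0)\le16n+3\left(\frac{8\lambda}{\epsilon_1}+16R\right)+\frac65\cdot\frac n{32}+\frac{12\lambda}{\epsilon_1}+\frac n{64}\le48R+\frac{36\lambda}{\epsilon_1}+17n .
$$
The second form of the bound follows from $\lambda/\epsilon_1\le R$. ∎

### 4.4 Key Insights for the Theoretical Results

Table 1 collects the results for a uniform margin $\epsilon$.

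*Table 1: Mean backlog under three kinds of control. The examples require the hypotheses of Section 4.1.*

| Rates | Upper bound | Reached by an example |
|---|---|---|
| Constant (stationary) | $H_n\lambda/\epsilon$ | $H_n\lambda/\epsilon$ |
| Queue-blind (worst time) | $(48H_n+36)\lambda/\epsilon+17n$ | $(2-\eta)H_n\lambda/\epsilon$ |
| Queue-aware (time average) | $LC/\epsilon$ | $(n-1)C/(2\epsilon)$, with $L=3n-2$ |

First, link capacities do not appear in the queue-blind bound, so it tolerates circulations of any rate. A queue-aware controller can use the same circulations to store packets, by running them only when all queues on the loop are nonempty.

Second, the improvement is in the order of growth, and we have not optimized the constants. Lemma 5 alone gives the bound $n\lambda/\epsilon$, which is numerically smaller for networks of up to a few hundred nodes.

Third, these bounds hold at a given margin. Margins cost utility, and that cost can grow with the network. We do not claim that queue-blind control has a better utility–delay trade-off than well-designed feedback control.

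## 5 Constant Rates and the Barrier Solution

Consider a constant schedule with positive margins, and let $o_i=\sum_{l\in\mathcal O(i)}x_l$. The utilizations solve the traffic equations
$$
\rho_io_i=s_i+\sum_{l\in\mathcal I(i)}x_l\,\rho_{\mathrm{Tx}(l)},\qquad\rho_{\mathrm{Dst}}=0. \tag{7}
$$
After division by $o_i$, the right side is a max-norm contraction of $[0,1]^{\mathcal V}$ whose $i$-th coordinate is at most $1-\sigma_i/o_i$. Hence (7) has a unique solution, and $0\le\rho_i<1$.

Summing the margins over a nonempty subset of $\mathcal V$ shows that some link of positive rate leaves that subset. Thus the network is open. By Jackson's theorem [16], its stationary queues are independent and geometric, with means $g_i=\rho_i/(1-\rho_i)$. Let $g_{(k)}$ be the $k$-th largest mean, and let $S_k$ be a set of $k$ nodes with the largest means.

**Lemma 7.** *For any node weights $w_i\ge0$ with $w_{\mathrm{Dst}}=0$,*
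$$
g_{(k)}\sum_{i\in S_k}w_i\sigma_i\le s\,w_{\mathrm{Src}}+\sum_{l:\ \mathrm{Tx}(l)\ne\mathrm{Dst}}x_l\big(w_{\mathrm{Rx}(l)}-w_{\mathrm{Tx}(l)}\big)^+ .
$$

*Proof.* Let $\rho_*=\min_{i\in S_k}\rho_i$ and $\phi_i=(\rho_i-\rho_*)^+$. Then $\rho_j\le\rho_*+\phi_j$ for every node $j$, with equality on $S_k$. For $i\in S_k$, equation (7) therefore implies
$$
\rho_*\sigma_i\le(1-\rho_*)s_i+\sum_{l\in\mathcal I(i)}x_l\,\phi_{\mathrm{Tx}(l)}-o_i\phi_i .
$$
For $i\notin S_k$ the right side is nonnegative, since $\phi_i=0$. Multiplying by $w_i$ and summing gives
$$
\rho_*\sum_{i\in S_k}w_i\sigma_i\le(1-\rho_*)\,s\,w_{\mathrm{Src}}+\sum_lx_l\,\phi_{\mathrm{Tx}(l)}\big(w_{\mathrm{Rx}(l)}-w_{\mathrm{Tx}(l)}\big).
$$
Now use $\phi_{\mathrm{Dst}}=0$ and $0\le\phi_i\le1-\rho_*$, and divide by $1-\rho_*$. ∎

*Proof of Proposition 2.* Taking $w_i=1$ on $\mathcal V$ gives $g_{(k)}\le\lambda/\Gamma_k$. Common clocks preserve the coordinatewise order, so the initially empty network stays below the stationary one. Hence $\mathbb EQ(t)\le R$. On the stated line, $\rho_k=\lambda/(\lambda+\Gamma_k)$, and so $g_k=\lambda/\Gamma_k$. Convergence to stationarity and Fatou's lemma then give $\mathbb EQ(t)\to R$. ∎

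We now restore the session index $f$. For concave increasing utilities $U_f$, the *barrier solution* of [1] is the minimizer of
$$
-\mu\sum_fU_f(s_f)-\sum_f\log s_f-\sum_{l,f}\log x_l^{(f)}-\sum_l\log\delta_l-\sum_f\sum_{i\ne\mathrm{Dst}(f)}\log\sigma_i^{(f)},
$$
where $\delta_l=C_l-\sum_fx_l^{(f)}$. Its prices are natural weights for Lemma 7.

**Theorem 8** (Backlog at the barrier solution)**.** *If the rates are held at the barrier solution, then every session $f$ satisfies*
$$
g_{(k)}\le\frac{\mu s_fU_f'(s_f)+L+1}{k},\qquad k=1,\dots,n.
$$
*In particular, for $U_f=\log$, its stationary mean backlog is at most $(\mu+L+1)H_n$. For every $n$ and $\mu$, there is a single-session line network with logarithmic utility on which $g_{(k)}\ge(\mu+1)/k$ for all $k$.*

*Proof.* Fix the session, and let $p_i=1/\sigma_i$ and $p_{\mathrm{Dst}}=0$. The first-order conditions are
$$
s\,p_{\mathrm{Src}}=\mu sU'(s)+1,\qquad p_{\mathrm{Rx}(l)}-p_{\mathrm{Tx}(l)}=\frac1{x_l}-\frac1{\delta_l}. \tag{8}
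$$
Apply Lemma 7 with $w_i=p_i$. The left side equals $k\,g_{(k)}$, and by (8) each link contributes at most $1$ to the right side. This proves the upper bound.

For the lower bound, take a line of $n$ links with capacities $2,\dots,2,1$. Here $x_k=s+\sigma_1+\dots+\sigma_k\le x_n<1$. For $k<n$, equation (8) gives $p_{k+1}-p_k=1/x_k-1/(2-x_k)>0$. Hence $\sigma_k\le\sigma_1=s/(\mu+1)$, and $g_{(k)}=s/(x_k-s)\ge(\mu+1)/k$. ∎

## 6 Conclusion

In the Poisson packet model, strict feasibility at every instant and the absence of queue feedback together give a mean backlog of order $(\lambda/\epsilon)\log(n+1)+n$. This holds along the whole trajectory of the interior-point controller of [1], without any convergence assumption. The logarithm is necessary, and neither the constant-rate formula nor an extension to queue-aware controllers is valid in general.

Three questions remain open. For uniform margins, with $\epsilon\to0$ followed by $n\to\infty$, we know only that the best coefficient of $H_n\lambda/\epsilon$ lies between $2$ and $48$. We do not know whether the additive term $17n$ can be removed. Finally, Lemma 5 relies on Poisson clocks, and other transmission processes would need a different argument.

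## A Proof of Lemma 5

Links leaving $\mathrm{Dst}$ carry no packets and do not enter the dynamics. Consider an interval on which the rates are constant. For $i,j\in\mathcal V$, let $x_{ij}$ be the total rate from $i$ to $j$, and let $d_i$ be the total rate from $i$ to $\mathrm{Dst}$. Put $o_i=d_i+\sum_jx_{ij}$. By hypothesis,
$$
b_i:=o_i-\sum_jx_{ji}-a_i/\rho\ \ge\ s_i+\sigma_i-a_i/\rho\ \ge\ 0 .
$$

Let $f_t(\mathbf q)=\rho^{-|\mathbf q|}\,\mathbb P(\mathbf q^{\theta,\alpha}(t)=\mathbf q)$. Since the rates do not depend on the state, the forward equation is
$$
\begin{aligned}
\dot f(\mathbf q)={}&\sum_i\frac{a_i}\rho\mathbb 1_{\{q_i>0\}}f(\mathbf q-\mathbf e_i)+\sum_{i,j}x_{ij}\mathbb 1_{\{q_j>0\}}f(\mathbf q+\mathbf e_i-\mathbf e_j)\\
&+\rho\sum_id_if(\mathbf q+\mathbf e_i)-\sum_i\big(a_i+o_i\mathbb 1_{\{q_i>0\}}\big)f(\mathbf q).
\end{aligned}
$$
Define $T_i\mathbf q=\mathbf q-\mathbb 1_{\{q_i>0\}}\mathbf e_i$ and $T_{ji}\mathbf q=\mathbf q+\mathbb 1_{\{q_j>0\}}(\mathbf e_i-\mathbf e_j)$. The equation becomes $\dot f=Af-\nu f$, where $\nu=\sum_i(a_i+o_i)$ and
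$$
Af(\mathbf q)=\sum_i\frac{a_i}\rho f(T_i\mathbf q)+\sum_{i,j}x_{ij}f(T_{ji}\mathbf q)+\rho\sum_id_if(\mathbf q+\mathbf e_i)+\sum_ib_i\mathbb 1_{\{q_i=0\}}f(\mathbf q).
$$

The maps $T_i$ and $T_{ji}$ preserve the order. For $T_{ji}$, the only case to check is $\mathbf q\le\mathbf q'$ with $q_j=0<q'_j$, and then $\mathbf q\le\mathbf q'-\mathbf e_j+\mathbf e_i$. The function $\mathbb 1_{\{q_i=0\}}$ is nonincreasing. Therefore $A$ preserves the cone of nonnegative nonincreasing functions.

The operator $A$ is bounded on $\ell^1$ with weights $\rho^{|\mathbf q|}$, and the cone is closed in this space. So the solution operator $e^{-\nu u}\sum_{k\ge0}u^kA^k/k!$ also preserves the cone. The initial function $f_0=\mathbb 1_{\{\mathbf q=\mathbf 0\}}$ lies in the cone, and by induction over the intervals every $f_t$ does. That is,
$$
\mathbb P\big(\mathbf q^{\theta,\alpha}(t)=\mathbf q+\mathbf e_i\big)\le\rho\,\mathbb P\big(\mathbf q^{\theta,\alpha}(t)=\mathbf q\big).
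$$
Summing over all $\mathbf q$ with $q_i\ge k$ gives $\mathbb P(q_i^{\theta,\alpha}(t)\ge k+1)\le\rho\,\mathbb P(q_i^{\theta,\alpha}(t)\ge k)$ for $k\ge0$. Both claims now follow from the identity $\mathbb E(q-m)^+=\sum_{k>m}\mathbb P(q\ge k)$. ∎

## B Proof of Lemma 6

Write $\mathbf q=\mathbf q^{\theta,\alpha}$ and $\mathbf q'=\mathbf q^{\theta',\alpha'}$. Give the two networks the same link clocks, and common arrivals of rate $(1-\theta')s_i+\alpha\sigma_i$. In addition, $\mathbf q$ has private arrivals of rate $(\theta'-\theta)s_i$, and $\mathbf q'$ has private arrivals of rate $(\alpha'-\alpha)\sigma_i$. Define
$$
\Delta=\sum_i(q_i-q_i')^+,\qquad Z=\#\{i:q_i>q_i'\}.
$$

Common arrivals leave $\Delta$ unchanged. A tick on a link leaving node $i$ cannot increase $\Delta$:

- If $q_i$ and $q_i'$ are both positive or both zero, no difference changes.
- If $q_i>0=q_i'$, the $i$-th term falls by one, and the receiver's term rises by at most one.
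- If $q_i=0<q_i'$, the $i$-th term stays zero, and the receiver's term does not rise.

A private arrival to $\mathbf q$ raises $\Delta$ by at most one. A private arrival to $\mathbf q'$ never raises $\Delta$, and lowers it by one if it occurs at a node with $q_i>q_i'$. The margins of those nodes sum to at least $\Gamma(Z)$.

Jumps are bounded and rates are locally bounded, so $D(t)=\mathbb E\Delta(t)$ is absolutely continuous. By Jensen's inequality, for almost every $t$,
$$
\dot D(t)\le(\theta'-\theta)\lambda-(\alpha'-\alpha)\,\Gamma\big(\mathbb EZ(t)\big). \tag{9}
$$
Moreover, $(q_i-q_i')^+\le m\mathbb 1_{\{q_i>q_i'\}}+(q_i-m)^+$, and hence $D(t)\le m\,\mathbb EZ(t)+Y^{\theta,\alpha}(m)$.

Put $z=\kappa\big(\lambda(\theta'-\theta)/(\alpha'-\alpha)\big)$. Whenever $D(t)>Y^{\theta,\alpha}(m)+mz$, we have $\mathbb EZ(t)>z$, and the right side of (9) is negative. Since $D(0)=0$, it follows that $D(t)\le Y^{\theta,\alpha}(m)+mz$ for all $t$. The lemma follows from $(q_i-m')^+\le(q_i-q_i')^++(q_i'-m')^+$. ∎

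## C Proof of Theorem 3

### C.1 A tandem at critical load

For independent standard Brownian motions $B_1,B_2,\dots$, define
$$
G_j=\max_{0=u_0\le\dots\le u_j=1}\ \sum_{i=1}^j\big(B_i(u_i)-B_i(u_{i-1})\big),\qquad W_j=G_{j+1}-G_j .
$$
We use two published results.

- The sequence $(G_j)$ has the joint law of the largest eigenvalues of the $j\times j$ corners of a Gaussian unitary matrix whose diagonal entries have variance one [14].
- For such a matrix, $\sqrt j$ times the difference between the largest eigenvalues of the corners of sizes $j+1$ and $j$ converges in law to an exponential variable of mean one [15, Corollary 1.4].

Thus $\sqrt j\,W_j$ has this exponential limit. For $y>0$, setting $j=\lceil v/y^2\rceil$ in the integrand, we have
$$
y\sum_{j\ge1}\mathbb E(W_j-y)^+=\int_0^\infty\frac{\mathbb E\big(\sqrt j\,W_j-y\sqrt j\big)^+}{y\sqrt j}\,dv .
$$
By Fatou's lemma, the lower limit as $y\downarrow0$ is at least $\int_0^\infty v^{-1/2}e^{-\sqrt v}\,dv=2$. We can therefore fix $y>0$ and an integer $r$, depending only on $\eta$, such that
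$$
\gamma:=y\sum_{j=1}^r\mathbb E(W_j-y)^+>2-\eta/2 .
$$

Consider an initially empty tandem $\hat{\mathbf q}$ of $r$ queues. Its arrival process $P_1$ and its service clocks $P_2,\dots,P_{r+1}$ are independent Poisson processes of rate $1+\epsilon$. By the usual reflection formula, the number of packets that have crossed its $j$-th link by time $\tau$ is
$$
\min_{0=u_0\le\dots\le u_j=\tau}\ \sum_{i=1}^j\big(P_i(u_i)-P_i(u_{i-1})\big).
$$
The queue lengths are differences of consecutive counts. As in [13], the functional central limit theorem and continuous mapping give
$$
\hat q_j(\tau)/\sqrt\tau\ \Rightarrow\ W_j\qquad(\tau\to\infty,\ \epsilon\to0). \tag{10}
$$

### C.2 The switching schedule

Let $K=\lfloor(n-1)/r\rfloor$. Join the source to the destination by a direct link and by $K$ internally disjoint paths, each with $r$ intermediate nodes. Every node of $\mathcal V$ other than the source, including any node left over, also has a *leak* to the destination of constant rate $\epsilon$.

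At each time, exactly one of the $K+1$ routes is active. Its links have rate $1+\epsilon$, and the links of the other routes have rate zero. With source rate $1$, every margin equals $\epsilon$.

Put $t_k=\lfloor y^2/(\epsilon^2k)\rfloor$ and $\tau_k=t_k-t_{k+1}$. For $k=1,\dots,K$, activate path $k$ during $[T-t_k,\,T-t_{k+1})$. Use the direct link at all other times. The source is an M/M/1 queue with rates $1$ and $1+\epsilon$. Choose the integer $T$ so large that, from time $T-t_1$ on, the source is empty with probability at most $2\epsilon/(1+\epsilon)$.

During its active period, couple path $k$ with the tandem $\hat{\mathbf q}$ driven by the same $r+1$ clocks. By the case analysis in Appendix B, $\sum_j(\hat q_j-q_j)^+$ can increase only at a leak tick, or at a tick of the first link that finds the source empty. Each increase is at most one. So the mean of this sum at the end of the period is at most $(r+2)\epsilon\tau_k$.

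Between then and time $T$, each queue of the path sees an independent Poisson number of leak ticks with mean $\epsilon t_{k+1}$. By Jensen's inequality, the backlog $Q_k$ on path $k$ satisfies
$$
\mathbb EQ_k(T)\ge\sum_{j=1}^r\mathbb E\big(\hat q_j(\tau_k)-\epsilon t_{k+1}\big)^+-(r+2)\epsilon\tau_k .
$$

Let $\beta_k=y/\sqrt{k(k+1)}$. As $\epsilon\to0$, we have $\epsilon\sqrt{\tau_k}\to\beta_k$ and $\epsilon^2t_{k+1}\to y^2/(k+1)\le y\beta_k$. By (10) and Fatou's lemma,
$$
\liminf_{\epsilon\to0}\epsilon\,\mathbb EQ_k(T)\ge\beta_k\frac\gamma y-(r+2)\beta_k^2\ge\frac\gamma{k+1}-\frac{(r+2)y^2}{k(k+1)} .
$$
Summing over $k$ gives
$$
\liminf_{\epsilon\to0}\epsilon\,\mathbb EQ(T)\ge\gamma(H_{K+1}-1)-(r+2)y^2 .
$$
Since $r$ and $y$ are fixed, $H_{K+1}=H_n-O(1)$. The right side therefore exceeds $(2-\eta)H_n$ for all large $n$. ∎

## D Proof of Theorem 4

Let $o_i$ be the total rate offered out of node $i$. Its actual input rate is at most $o_i-\epsilon$, so the drift of $q_i^2$ is at most $2o_i-2\epsilon q_i$. Summing over $i$ and integrating from the empty state proves the upper bound.

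For the lower bound, let node $0$ be the source, and arrange the other $r=n-1$ nodes of $\mathcal V$ in a directed ring. Add a link from $0$ to each ring node, and a link from each node of $\mathcal V$ to $\mathrm{Dst}$. This makes $3n-2$ links. Let $\mathcal A$ be the event that some ring queue is empty. The controller acts as follows, with all unlisted rates equal to zero.

- Outside $\mathcal A$, it offers $C$ on every ring link, $\lambda+\epsilon$ from $0$ to $\mathrm{Dst}$, and $\epsilon$ from each ring node to $\mathrm{Dst}$.
- On $\mathcal A$, let $i$ be the first empty ring node. It offers $\lambda+\epsilon$ from $0$ to $i$, $\lambda+2\epsilon$ from $i$ to $\mathrm{Dst}$, and $\epsilon$ from each other ring node to $\mathrm{Dst}$.

All margins equal $\epsilon$, and all rates are at most $C$.

Each node has offered input at most $C$. With $z=1+\epsilon/(2C)$, the drift of $z^{q_i}$ is at most $-(\epsilon/2)(z-1)z^{q_i-1}$ when $q_i>0$, and at most $C(z-1)$ when $q_i=0$. Hence $\mathbb Ez^{q_i(t)}$, and with it every moment of $q_i(t)$, is bounded uniformly in $t$.

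The clocks out of node $0$ have total rate $\lambda+\epsilon$. Counting packets at the source and in the ring gives
$$
(\lambda+\epsilon)\int_0^T\mathbb P(q_0=0)\,dt=\epsilon T+O(1),\qquad(\lambda+\epsilon)\int_0^T\mathbb P(\mathcal A,\ q_0>0)\,dt\le r\epsilon T+O(1).
$$
Since $n\epsilon\le\lambda/2$, it follows that $\int_0^T\mathbb P(\mathcal A)\,dt\le T/2+O(1)$.

Now consider the drift of $\sum_{i=1}^rq_i^2$. Outside $\mathcal A$, the ring links contribute $C\sum_i\big(2(q_{i+1}-q_i)+2\big)=2rC$, with indices taken cyclically. Packets entering from node $0$ contribute a nonnegative amount. Links to $\mathrm{Dst}$ contribute at least $-2\epsilon\sum_{i=1}^rq_i$, because the only ring node with a larger exit rate is empty. Integrating, and using the bounded second moments, we obtain
$$
2\epsilon\int_0^T\mathbb EQ(t)\,dt\ge2rC\int_0^T\big(1-\mathbb P(\mathcal A)\big)\,dt-O(1)\ge rCT-O(1).
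$$
Dividing by $2\epsilon T$ completes the proof. ∎
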